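# Bartlett's Formula beyond Finite Susceptibility: The Pearson Correlation between Independent Monotone Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Newman's central limit theorem for associated random fields requires summable covariances. Bartlett's variance $\sigma^2=\sum_k\rho_{xx,k}\rho_{yy,k}$ for the sample correlation $\hat\rho$ of two independent fields stays finite under much stronger dependence. We extend the normal limit to this range for *monotone* fields, whose finite-dimensional laws are limits of nondecreasing images of positively correlated Gaussian vectors. These include ferromagnetic Ising models and nondecreasing functions of independent or Poisson noise. For two independent stationary monotone fields with finite variances, on regularly growing domains with $N$ sites, $\sqrt N\hat\rho$ converges to $\mathcal N(0,\sigma^2)$ if $\sigma^2<\infty$ and $N\operatorname{Var}(\bar X)\operatorname{Var}(\bar Y)\to0$. Given the first condition, the second is necessary for Gaussian fields with nonnegative vanishing covariances. Both hold for square-summable covariances, as in the critical Ising model in dimension at least five. Under the same assumptions, the plug-in variance estimator with divisor $N$ is consistent even without lag truncation, so the resulting modified $t$-test is asymptotically valid. A second argument gives the normal limit for arbitrary bounded positively associated fields with square-summable covariances and finitely many spectral poles. No strong mixing is assumed, and our conditions cover a binary sequence of zero entropy.

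## 1 Introduction

Two maps of one region, such as two brain images or two environmental surveys, can be visibly correlated although the processes behind them are independent. The standard correction goes back to Bartlett (1935). For independent stationary fields $X$ and $Y$ observed at $N$ sites of $\mathbb Z^d$, one refers $\sqrt N\hat\rho$ to a normal law with variance
$$
\sigma^2=\sum_{k\in\mathbb Z^d}\rho_{xx,k}\,\rho_{yy,k},\tag{1}
$$
where $\rho_{xx}$ and $\rho_{yy}$ are the autocorrelations. This approximation underlies the modified $t$-test of Clifford et al. (1989) and Dutilleul (1993). Since the test is applied to data that are neither Gaussian nor weakly dependent, it matters how far the approximation extends.

Qin, Schwartzman and Davenport (2026) proved the normal limit for independent positively or negatively associated fields with finite fourth moments and summable covariances, as part of a theory for $(BL,\theta)$-dependent fields. They left the validity of the test with estimated covariances open. Summability, also called finite susceptibility, is the hypothesis of the central limit theorem of Newman (1980). For sums of one associated field it is hard to relax, since even a slowly divergent susceptibility can destroy normality (Herrndorf, 1984; see Bulinski, 2011).

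The series (1) asks for much less. For autocorrelations of order $\|k\|^{-\alpha}$ and $\|k\|^{-\beta}$, it converges when $\alpha+\beta>d$, whereas summability requires $\min(\alpha,\beta)>d$. For two copies of one field, convergence of (1) is the bubble condition of statistical mechanics.

Between these two thresholds, normal limits are known for fields with an explicit structure. Examples are linear processes (Hannan, 1976; Robinson and Hidalgo, 1997) and pointwise functions of Gaussian processes (Breuer and Major, 1983; Arcones, 1994). Duan et al. (2021) treat products in which one factor is a martingale difference sequence, and Bhattacharya et al. (2025) treat particular Ising models. We know of no published theorem that reaches the bubble condition from positive dependence and covariances alone. The usual covariance inequality bounds the dependence of the product field by $\rho_{xx,k}+\rho_{yy,k}$, while (1) involves their product.

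This paper makes three contributions. First, we prove the normal limit for monotone fields, a class containing the standard constructions of associated fields. We need only finite variances, convergence of (1), and $N\operatorname{Var}(\bar X)\operatorname{Var}(\bar Y)\to0$. Gaussian examples show that the last condition and the threshold $\alpha+\beta>d$ are sharp. The proof embeds each field in a continuous martingale whose bracket matrix is both positive semidefinite and entrywise nonnegative. The first property gives concentration of quadratic forms, and the second controls distant lags by the tail of (1). Martingale embeddings were used for high-dimensional limit theorems by Eldan et al. (2020), and for inner products of log-concave vectors by Jiang et al. (2020).

Second, we treat fields that are only known to be positively or negatively associated. We reach the same threshold $\alpha+\beta>d$ for bounded fields whose spectra have finitely many poles. The proof uses Stein's method with monotone couplings, a combination familiar from Barbour et al. (1992); see Goldstein and Wiroonsri (2018) for Stein's method under association. We couple both fields at once and remove the poles inside the test function only.

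Third, we prove consistency of the plug-in estimator of (1). For monotone fields, no upper bound on the bandwidth is needed. Robinson (1998) found that smoothing can be dispensed with in time series regression. Our result gives this on general domains under the same moment and covariance conditions as the limit theorem.

Section 2 sets out the definitions and tools. Section 3 states the limit theorems, and Section 4 gives sufficient conditions and examples. Section 5 treats variance estimation, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $X$ and $Y$ be real-valued fields on $\mathbb Z^d$, observed on finite sets $U_n$ with $N=|U_n|$ points. With sample means $\bar X$ and $\bar Y$,
$$
\hat\rho=\frac{\sum_{s\in U_n}(X_s-\bar X)(Y_s-\bar Y)}{\{\sum_{s\in U_n}(X_s-\bar X)^2\sum_{s\in U_n}(Y_s-\bar Y)^2\}^{1/2}},
$$
where $0/0=0$. Put $A(k)=\{s\in U_n:s+k\in U_n\}$ and
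$$
\chi_x=\frac1N\sum_{s,t\in U_n}|\rho_{xx,t-s}|,\qquad
\chi_x^*=\sup_{t\in\mathbb Z^d}\sum_{s\in U_n}|\rho_{xx,t-s}|.
$$
Define $\chi_y$ and $\chi_y^*$ likewise. Then $1\le\chi_x\le\chi_x^*$. For nonnegative covariances, $\chi_x=N\operatorname{Var}(\bar X)/\operatorname{Var}(X_0)$.

We write $\preceq$ for the positive semidefinite order and $[M,M']$ for the bracket of two continuous martingales. Integrals over frequencies use the uniform probability measure on $[-\pi,\pi]^d$. A function of several variables is nondecreasing if it is so in each coordinate.

### 2.2 Classes of random fields

**Definition 1 (PA and NA fields).** A field $V$ is positively associated (PA) if $\operatorname{Cov}(f(V_I),g(V_J))\ge0$ for all disjoint finite sets $I,J$ and all bounded nondecreasing Borel functions $f,g$. It is negatively associated (NA) if the reverse inequality always holds.

We use the following known inequality (Bulinski and Shashkin, 2007, Chapter 1, Theorem 5.3).

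**Lemma 1.** *Let $V$ be square integrable and PA or NA, and let $I,J$ be disjoint finite sets. If $f$ and $g$ have Lipschitz constants $a_s$ and $b_t$ in their respective coordinates, then*
$$
|\operatorname{Cov}(f(V_I),g(V_J))|\le\sum_{s\in I}\sum_{t\in J}a_sb_t|\operatorname{Cov}(V_s,V_t)|.
$$

**Definition 2 (Monotone field).** A random vector is *monotone* if its law is a weak limit of laws of vectors $F(G)$. Here $G$ is a Gaussian vector of any finite dimension with nonnegative covariances, and the components of $F$ are continuous and nondecreasing. A field is monotone if all its finite subvectors are.

Monotone fields are PA, by the theorem of Pitt (1982) and the stability of association under nondecreasing maps and weak limits.

**Lemma 2.** *The following are monotone.*

1. *Gaussian fields with nonnegative covariances.*
2. *Fields of nondecreasing measurable functions of countably many independent real variables, or of a Poisson process with $\sigma$-finite intensity on a Polish space.*
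3. *Strictly positive measures on $\{-1,1\}^I$, with $I$ finite, that satisfy the FKG lattice condition.*
4. *Weak limits and continuous nondecreasing images of monotone vectors.*

**Definition 3 (Finitely many poles).** A stationary field has *finitely many poles* if there is a finite set of frequencies such that, outside each neighborhood of this set, its spectral measure has a bounded density.

### 2.3 Martingales and couplings

The next two lemmas drive the results for monotone fields.

**Lemma 3 (Embedding).** *Let $V$ be a centered monotone vector in $[-b,b]^I$. There is a continuous martingale $V(u)$, $0\le u\le\infty$, in $[-b,b]^I$ such that $V(0)=0$, $V(\infty)$ has the law of $V$, and every bracket $[V_s,V_t]$ is nondecreasing.*

**Lemma 4 (Quadratic forms).** *Let $V$ be the terminal value of a bounded continuous vector martingale started at $0$, and let $\tau$ be its terminal bracket matrix. Suppose $\tau\preceq\delta I$ almost surely. Then every deterministic matrix $B$ with $0\preceq B\preceq hI$ satisfies*
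$$
E\{V^\top BV-\operatorname{tr}(B\tau)\}^2\le4\delta h\operatorname{tr}(B\,E\tau).
$$

For general PA and NA fields we use a coupling instead.

**Lemma 5 (Coupling).** *Let $V$ be a centered PA or NA field bounded by $b$, and let $s\in\mathbb Z^d$. There is a finite measure $\pi_s$ on pairs of configurations $(v^-,v^+)$, each of whose marginals is at most $b$ times the law of $V$, such that*
$$
E[V_sG(V)]=\int\{G(v^+)-G(v^-)\}\,d\pi_s,\qquad
\int|v_t^+-v_t^-|\,d\pi_s=|\operatorname{Cov}(V_s,V_t)|\tag{2}
$$
*for all bounded measurable $G$ and all $t\in\mathbb Z^d$.*

### 2.4 Assumptions

**Assumption 1.** $X$ and $Y$ are independent and strictly stationary, with finite positive variances.

**Assumption 2.** The sets $U_n$ are regularly growing: $N\to\infty$, and the number of sites outside $U_n$ that are adjacent to it is $o(N)$.

Assumption 2 implies $|A(k)|/N\to1$ for each fixed $k$.

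**Assumption 3.** (a) $\sum_k|\rho_{xx,k}\rho_{yy,k}|<\infty$. (b) $\chi_x\chi_y/N\to0$.

**Assumption 3\*.** $\rho_{xx}\in\ell^p(\mathbb Z^d)$ and $\rho_{yy}\in\ell^q(\mathbb Z^d)$ for some $p,q\in(1,\infty)$ with $1/p+1/q=1$.

For PA fields, Assumption 3(b) says that $N\operatorname{Var}(\bar X)\operatorname{Var}(\bar Y)\to0$. Assumption 3\* is stronger than Assumption 3, but it does not involve the domains.

**Lemma 6.** *Under Assumptions 2 and 3\*, $\chi_x^*=o(N^{1/q})$ and $\chi_y^*=o(N^{1/p})$, and Assumption 3 holds.*

## 3 Asymptotic normality of the sample correlation

### 3.1 Monotone fields

**Theorem 1.** *Let $X$ and $Y$ be monotone. Under Assumptions 1, 2 and 3,*
$$
\sqrt N\hat\rho\xrightarrow{d}\mathcal N(0,\sigma^2),\tag{3}
$$
*with $\sigma^2$ as in (1). Moreover, the conditional law of $\sqrt N\hat\rho$ given either field converges weakly, in probability, to the same limit.*

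The theorem assumes no regularity of the spectra and no limit theorem for either field separately. Its conditional form says that the same normal reference law applies when one map is held fixed.

### 3.2 Positively or negatively associated fields

**Theorem 2.** *Let each of $X$ and $Y$ be PA or NA. Under Assumptions 1, 2 and 3\*, the limit (3) holds in each of the following cases.*

- *(P1) Each field either has summable covariances, or is bounded and has finitely many poles.*
- *(P2) $\chi_x^*\chi_y^*=o(N^{1/2})$.*

**Remark 1.** Either case contains the result of Qin et al. (2026) for two PA or NA fields with summable covariances, with second moments in place of fourth. Their results for general $(BL,\theta)$-dependent fields and for nonzero correlation are not contained in ours.

### 3.3 Necessity of the covariance conditions

Every nonnegative covariance function belongs to a monotone Gaussian field. The next result therefore limits what any condition on covariances can achieve.

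**Proposition 1.** *Under Assumptions 1 and 2, let $X$ and $Y$ be Gaussian with nonnegative covariances that tend to $0$ at infinity.*

1. *If $\sigma^2<\infty$, then (3) holds if and only if $\chi_x\chi_y/N\to0$.*
2. *If $\sigma^2=\infty$ and $\chi_x\chi_y=O(N)$, then $\sqrt N|\hat\rho|\to\infty$ in probability.*

## 4 Conditions and examples

### 4.1 Power-law covariances

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $\rho_{xx,k}=O(\|k\|^{-\alpha})$ and $\rho_{yy,k}=O(\|k\|^{-\beta})$ with $\alpha,\beta>0$. Suppose that both fields are monotone, or that both are bounded and PA with finitely many poles. If $\alpha+\beta>d$, then (3) holds.*

*If $\alpha+\beta\le d$, there are independent monotone Gaussian fields satisfying these bounds for which $\sqrt N|\hat\rho|\to\infty$ in probability.*

The condition on poles can also be checked from covariances. For $d=1$ it holds whenever $\rho_{xx,k}$ eventually decreases to $0$. Indeed, $1-e^{i\omega}$ times the spectral measure then has summable Fourier coefficients.

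### 4.2 Critical and long-range models

**Example 1 (Ising model).** Consider the nearest-neighbor ferromagnetic Ising model without external field, in the infinite-volume state with free boundary conditions. It is monotone by Lemma 2. For $d\ge5$, the infrared bound makes its covariances square summable at and above the critical temperature (Fröhlich et al., 1976; Aizenman, 1982). Theorem 1 therefore applies to two independent critical configurations, although their susceptibility is infinite. The asymptotic variance is the bubble diagram $\sum_k(E X_0X_k)^2$.

**Example 2 (Poisson coverage).** The indicator that a site is covered in a stationary Boolean model is a nondecreasing function of a Poisson process, so Theorem 1 applies whenever the covariances are square summable. The same holds for the occupied set of random interlacements. Its covariance is of order $\|k\|^{2-d}$ (Sznitman, 2010), which is not summable but is square summable for $d\ge5$.

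### 4.3 A deterministic example

The hypotheses of Theorem 1 do not imply any regularity of the past.

**Proposition 2.** *There is a nonconstant stationary monotone sequence with values in $\{0,1\}$, square-summable covariances, and zero entropy.*

For this sequence, $X_0$ is a function of $(X_t)_{t\le-m}$ for every $m$. It is not strongly mixing, and all martingale differences with respect to its past vanish. Theorem 1 nevertheless applies to two independent copies.

## 5 Variance estimation

Define the sample autocorrelations
$$
\hat\rho_{xx,k}=\frac{\sum_{s\in A(k)}(X_s-\bar X)(X_{s+k}-\bar X)}{\sum_{s\in U_n}(X_s-\bar X)^2},
$$
and $\hat\rho_{yy,k}$ likewise. These correspond to sample covariances with divisor $N$. Let $w_n$ be real positive definite functions on $\mathbb Z^d$ with $w_n(0)=1$ and $w_n(k)\to1$ for each $k$. Put
$$
\hat\sigma^2=\sum_kw_n(k)\,\hat\rho_{xx,k}\,\hat\rho_{yy,k}.
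$$
Three choices of weights are of interest.

- The choice $w_n\equiv1$ gives Bartlett's formula with all lags.
- The choice $w_n(k)=|A(k)|/N$ gives $\hat\sigma^2/N=\operatorname{tr}(\hat\Sigma_X\hat\Sigma_Y)/(\operatorname{tr}\hat\Sigma_X\operatorname{tr}\hat\Sigma_Y)$. This is the formula of Clifford et al. (1989), evaluated at the matrices formed from these sample covariances.
- A product Bartlett kernel with diverging bandwidths gives the estimator `RFCorr-Indep` of Qin et al. (2026), in its version with divisor $N$.

**Theorem 3.** *Under Assumptions 1 and 2, $\hat\sigma^2\to\sigma^2$ in probability in each of the following cases.*

1. *$X$ and $Y$ are monotone and Assumption 3 holds.*
2. *Each field is PA or NA, Assumption 3\* holds, and $w_n$ is supported on $O(N^{1/2})$ lags.*

The following consequence is immediate from Slutsky's theorem.

**Corollary 2 (Modified $t$-test).** *Suppose that the assumptions of Theorem 1 hold. Alternatively, suppose that those of Theorems 2 and 3(2) hold and $\sigma^2>0$. Put $\hat M=1+N/\hat\sigma^2$. The test that refers $\hat\rho\{(\hat M-2)/(1-\hat\rho^2)\}^{1/2}$ to the $t$ distribution with $\hat M-2$ degrees of freedom has rejection probability tending to its nominal level.*

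## 6 Discussion

For independent monotone fields, both the normal limit and the validity of the modified $t$-test follow from two conditions on covariances. Finite susceptibility, fourth moments and a restriction on the bandwidth are all unnecessary.

Several questions remain. We have not proved Theorem 1 for every PA field. Outside the monotone class, the threshold $\alpha+\beta>d$ is obtained only under (P1). Without (P1), and for $\alpha,\beta<d$, case (P2) gives the range $\alpha+\beta>3d/2$. The proof of Theorem 1 would extend to all PA fields if Lemma 3 did, but we do not know whether it does.

All results here assume independence of $X$ and $Y$. At nonzero correlation, the fluctuations of $X_s^2$ and $Y_s^2$ enter the limit, and Assumption 3 does not make them of order $N^{-1/2}$. We also give no rates of convergence, and we do not treat variance estimators with divisor $|A(k)|$. Finally, when (1) diverges logarithmically, the test may remain valid through self-normalization even though (3) fails.

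## References

Aizenman, M. (1982). Geometric analysis of $\varphi^4$ fields and Ising models. *Comm. Math. Phys.* 86, 1–48.

Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* 22, 2242–2274.

Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation.* Oxford University Press.

Bartlett, M. S. (1935). Some aspects of the time-correlation problem in regard to tests of significance. *J. Roy. Statist. Soc.* 98, 536–543.

Ben-Or, M. and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. *Proc. 26th FOCS*, 408–416.

Bhattacharya, S., Mukherjee, R. and Ogburn, E. L. (2025). Nonsense associations in Markov random fields with pairwise dependence. *Biometrika* 112, asaf041.

Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13, 425–441.

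Bulinski, A. (2011). On the Newman conjecture. arXiv:1104.4180.

Bulinski, A. and Shashkin, A. (2007). *Limit Theorems for Associated Random Fields and Related Systems.* World Scientific.

Clifford, P., Richardson, S. and Hémon, D. (1989). Assessing the significance of the correlation between two spatial processes. *Biometrics* 45, 123–134.

Duan, J., Popescu, I. and Zhou, F. (2021). A product-CLT and its application in invariance principle of random projection. arXiv:2106.14825.

Dutilleul, P. (1993). Modifying the $t$ test for assessing the correlation between two spatial processes. *Biometrics* 49, 305–314.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48, 2494–2524.

Fröhlich, J., Simon, B. and Spencer, T. (1976). Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.* 50, 79–95.

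Goldstein, L. and Wiroonsri, N. (2018). Stein's method for positively associated random variables with applications to the Ising and voter models, bond percolation, and contact process. *Ann. Inst. H. Poincaré Probab. Statist.* 54, 385–421.

Grimmett, G. (2006). *The Random-Cluster Model.* Springer.

Hannan, E. J. (1976). The asymptotic distribution of serial covariances. *Ann. Statist.* 4, 396–399.

Herrndorf, N. (1984). An example on the central limit theorem for associated sequences. *Ann. Probab.* 12, 912–917.

Jiang, H., Lee, Y. T. and Vempala, S. S. (2020). A generalized central limit conjecture for convex bodies. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2266. Springer.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* 10, 496–499.

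Qin, J., Schwartzman, A. and Davenport, S. (2026). Asymptotic normality of the Pearson correlation between two weakly dependent random fields. arXiv preprint, November 2026.

Robinson, P. M. (1998). Inference-without-smoothing in the presence of nonparametric autocorrelation. *Econometrica* 66, 1163–1182.

Robinson, P. M. and Hidalgo, F. J. (1997). Time series regression with long-range dependence. *Ann. Statist.* 25, 77–104.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Sznitman, A.-S. (2010). Vacant set of random interlacements and percolation. *Ann. of Math.* 171, 2039–2087.

## A Appendix

### A.1 Proofs for Section 2

**Proof of Lemma 2.** Parts 1 and 4 follow from the definition.

For part 2, clipping reduces the claim to bounded functions. Finitely many independent variables are nondecreasing functions of independent standard normals. A bounded nondecreasing Borel function of these normals is the almost sure limit of its mollifications, which are continuous and nondecreasing.

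For countably many variables, condition on the first $j$. The conditional expectations are nondecreasing by independence, and they converge as $j\to\infty$. For a Poisson process, condition on the counts in finitely many disjoint cells of finite intensity, along a refining and generating sequence. These counts are independent. The conditional expectations are nondecreasing because raising a count adds an independent point to its cell.

For part 3, the lattice condition makes $P(V_j=1\mid V_1,\dots,V_{j-1})$ nondecreasing (Grimmett, 2006, Chapter 2). Sequential sampling then writes $V$ as a nondecreasing function of independent uniform variables. ∎

**Proof of Lemma 3.** By clipping and mollifying, $V$ is the weak limit of vectors $F^j(G^j)$. Here $F^j$ is smooth and nondecreasing, with bounded derivatives and values in $[-b,b]^I$, and $G^j$ is centered Gaussian with entrywise nonnegative covariance $\Gamma^j$.

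Let $W$ be a Brownian motion with covariance $\Gamma^j$, and put $F^j(u,z)=EF^j(z+W(1)-W(u))$. The process
$$
V^j(u)=F^j(u,W(u))-EF^j(G^j),\qquad0\le u\le1,
$$
is a continuous martingale bounded by $2b$, and $V^j(1)$ converges in law to $V$. By Itô's formula,
$$
d[V_s^j,V_t^j]=(\nabla_zF_s^j)^\top\Gamma^j\,\nabla_zF_t^j\,du\ge0.
$$

To pass to the limit, change time using the trace of the bracket matrix as the clock. The new bracket matrix satisfies $\operatorname{tr}\tau^j(u)=u\wedge T_j$, where $ET_j\le4b^2|I|$, and $V^j$ is constant after $T_j$. Each entry of $\tau^j$ is $1$-Lipschitz. By the Burkholder–Davis–Gundy (BDG) inequality and Kolmogorov's criterion, the triples $(V^j,\tau^j,T_j)$ are tight for locally uniform convergence.

Let $(V(\cdot),\tau(\cdot),T)$ be a subsequential limit. The martingales $V^j$ and $V^jV^{j\top}-\tau^j$ are uniformly bounded on bounded time intervals, so their limits are martingales. Hence $\tau$ is the bracket of $V(\cdot)$, and its entries are nondecreasing. The process is constant after $T$, and $V(\infty)=V(T)$ has the required law. Finally, $V(u)$ is a conditional expectation of $V(\infty)$, so it lies in $[-b,b]^I$. ∎

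**Proof of Lemma 4.** By Itô's formula, the left side equals
$$
4E\int_0^\infty V(u)^\top B\,d\tau(u)\,BV(u).
$$
The process $\Phi(u)=V(u)^\top B\{\delta I-\tau(u)\}BV(u)$ is nonnegative and starts at $0$. Up to a martingale, its differential is
$$
\operatorname{tr}\big[B\{\delta I-\tau(u)\}B\,d\tau(u)\big]-V(u)^\top B\,d\tau(u)\,BV(u).
$$
Both $B\tau(u)B$ and $d\tau(u)$ are positive semidefinite, so the first term is at most $\delta\operatorname{tr}(B^2d\tau(u))$. Since $E\Phi(\infty)\ge0$,
$$
E\int_0^\infty V(u)^\top B\,d\tau(u)\,BV(u)\le\delta\operatorname{tr}(B^2E\tau).
$$
Now use $B^2\preceq hB$. ∎

**Proof of Lemma 5.** The measures $\mu^\pm(dv)=\max(\pm v_s,0)P(V\in dv)$ have equal mass. Suppose that $V$ is PA. For a bounded nondecreasing function $G$ of finitely many coordinates other than $s$,
$$
\int G\,d\mu^+-\int G\,d\mu^-=\operatorname{Cov}(V_s,G(V))\ge0.
$$
By Strassen (1965), two laws ordered in this way admit a coordinatewise ordered coupling. By compactness of the configuration space, all coordinates $t\ne s$ can therefore be coupled with $v_t^-\le v_t^+$. For NA fields the same argument gives $v_t^-\ge v_t^+$.

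Attach the coordinates $v_s^\pm$ using their conditional laws under $\mu^\pm$. They satisfy $v_s^-<0<v_s^+$. The resulting measure $\pi_s$ has marginals $\mu^\pm$, which gives the first identity in (2). Each difference $v_t^+-v_t^-$ has a fixed sign, so $G(v)=v_t$ gives the second. ∎

**Proof of Lemma 6.** For each $m$, Hölder's inequality gives
$$
\chi_x^*\le(2m+1)^d+N^{1/q}\Big(\sum_{\|k\|_\infty>m}|\rho_{xx,k}|^p\Big)^{1/p}.
$$
Divide by $N^{1/q}$, and let $n\to\infty$ and then $m\to\infty$. The bound for $Y$ is symmetric, and Assumption 3(b) follows. Assumption 3(a) is Hölder's inequality. ∎

### A.2 Proofs for Section 3

From now on $X$ and $Y$ are standardized to mean $0$ and variance $1$. For vectors $\xi,\eta$ indexed by $U_n$, write
$$
S(\xi,\eta)=\frac1{\sqrt N}\sum_{s\in U_n}\xi_s\eta_s,\qquad
\gamma_k(\xi)=\frac1N\sum_{s\in A(k)}\xi_s\xi_{s+k},\qquad
\|\xi\|_N^2=E\gamma_0(\xi).
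$$

#### A.2.1 Reduction to bounded fields

In this subsection each field is PA or NA, and Assumptions 1, 2 and 3 hold. Call a centered vector $\xi$ *dominated by $X$* if $|\operatorname{Cov}(\xi_s,\xi_t)|\le|\rho_{xx,t-s}|$ for all $s,t\in U_n$.

**Lemma 7.** *Let $\xi$ and $\eta$ be independent and dominated by $X$ and $Y$, respectively. Then both $ES(\xi,\eta)^2$ and $\sum_k|E\gamma_k(\xi)||E\gamma_k(\eta)|$ are at most*
$$
\sum_k\min\{|\rho_{xx,k}|,\|\xi\|_N^2\}\,|\rho_{yy,k}|.
$$
*This bound tends to $0$ with $\|\xi\|_N$, uniformly in $n$. The same holds with the fields exchanged.*

*Proof.* Expand the square and group terms by lag. By domination and Cauchy–Schwarz, $N^{-1}\sum_{s\in A(k)}|E\xi_s\xi_{s+k}|$ is at most the minimum shown. The limit follows by dominated convergence. ∎

Let $X_s^b$ be $X_s$ clipped to $[-b/2,b/2]$ and then centered. The field $X^b$ is bounded by $b$, and it is PA, NA or monotone whenever $X$ is. Both $X_s^b$ and $X_s-X_s^b$ are $1$-Lipschitz functions of $X_s$, so both fields are dominated by $X$, by Lemma 1. Also $\|X-X^b\|_N$ does not depend on $n$ and tends to $0$ as $b\to\infty$.

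Write $r_k^x=\operatorname{Cov}(X_0^b,X_k^b)$, define $r_k^y$ likewise, and put $\sigma_b^2=\sum_kr_k^xr_k^y$. Lemma 7 and dominated convergence give
$$
\lim_{b\to\infty}\sup_nE\{S(X,Y)-S(X^b,Y^b)\}^2=0,\qquad\lim_{b\to\infty}\sigma_b^2=\sigma^2.\tag{4}
$$

**Lemma 8.** *Let $(a_s)$ be random weights independent of $X$, with $Ea_s^2\le1$. Uniformly in $k$,*
$$
E\Big\{\frac1N\sum_{s\in A(k)}a_s(X_s^bX_{s+k}^b-r_k^x)\Big\}^2\le C_b\frac{\chi_x}N\to0.
$$

*Proof.* If $\{s,s+k\}$ and $\{t,t+k\}$ are disjoint, Lemma 1 bounds the covariance of the two products in absolute value by
$$
b^2\big(2|\rho_{xx,t-s}|+|\rho_{xx,t-s+k}|+|\rho_{xx,t-s-k}|\big).\tag{5}
$$
Since $A(k)$ and $A(k)+k$ lie in $U_n$, the sum of (5) over $s,t\in A(k)$ is at most $4b^2N\chi_x$. There are at most $3N$ overlapping pairs, and $|Ea_sa_t|\le1$. Finally, $\chi_x/N\le\chi_x\chi_y/N\to0$. ∎

Lemma 8 with $k=0$, followed by $b\to\infty$, gives $\gamma_0(X)\to1$ in probability. Moreover $E\bar X^2\le\chi_x/N\to0$ and $E(\sqrt N\bar X\bar Y)^2\le\chi_x\chi_y/N\to0$. Thus both sample variances tend to $1$. Since $ES(X,Y)^2$ is bounded,
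$$
\sqrt N\hat\rho=S(X,Y)+o_p(1).\tag{6}
$$
By (4) and (6), it suffices to show that $S(X^b,Y^b)$ converges to $\mathcal N(0,\sigma_b^2)$ for each large fixed $b$. The same reduction applies to $L^1$ convergence of conditional characteristic functions.

#### A.2.2 Proof of Theorem 1

Put $L=(N/\chi_x\chi_y)^{1/4}$, so that $L\to\infty$. Enlarge the probability space so that $X^b$ and $Y^b$, restricted to $U_n$, are terminal values of martingales as in Lemma 3. Use independent auxiliary randomness for the two. Let $\mathcal X$ and $\mathcal Y$ be the independent $\sigma$-fields generated by each field together with its martingale.

*Step 1: stopping each coordinate.* Let
$$
T_s=\inf\Big\{u:\sum_{t\in U_n}[X_s^b,X_t^b](u)\ge L\chi_x\Big\},\qquad\check X_s(u)=X_s^b(u\wedge T_s).
$$
Write $\check X$ for the terminal value and $\tau^x$ for the terminal bracket matrix, so that
$$
\tau_{st}^x=[X_s^b,X_t^b](T_s\wedge T_t).
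$$
The brackets are continuous and nondecreasing. Hence $\tau^x$ has nonnegative entries and row sums at most $L\chi_x$, and
$$
0\preceq\tau^x\preceq L\chi_xI,\qquad\tau_{st}^x\ge0,\qquad E\tau_{st}^x\le\rho_{xx,t-s},\qquad E(\tau_{st}^x)^2\le Cb^4.\tag{7}
$$
The last bound follows from $(\tau^x_{st})^2\le\tau^x_{ss}\tau^x_{tt}$ and the BDG inequality.

The remainder $X^b-\check X$ is centered, and its covariances are
$$
E\int_{T_s\vee T_t}^\infty d[X_s^b,X_t^b]\in[0,\rho_{xx,t-s}].
$$
Markov's inequality gives $N^{-1}\sum_sP(T_s<\infty)\le1/L$, so
$$
\|X^b-\check X\|_N^2\le4b^2/L\to0.\tag{8}
$$
Construct $\check Y$ and $\tau^y$ in the same way. By Lemma 7, $S(X^b,Y^b)-S(\check X,\check Y)\to0$ in $L^2$.

*Step 2: brackets at a fixed lag.* Let $(a_s)$ be $\mathcal Y$-measurable with uniformly bounded second moments. We claim that, for each fixed $k$,
$$
\frac1N\sum_{s\in A(k)}a_s(\tau_{s,s+k}^x-r_k^x)\xrightarrow{p}0.\tag{9}
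$$
Integration by parts gives
$$
M_s:=\check X_s\check X_{s+k}-\tau_{s,s+k}^x=\int_0^\infty\big\{\check X_s(u)\,d\check X_{s+k}(u)+\check X_{s+k}(u)\,d\check X_s(u)\big\}.
$$
The integrands are bounded by $b$ and the brackets are nondecreasing, so $|EM_sM_t|$ is bounded by (5). As in Lemma 8, $N^{-1}\sum_sa_sM_s\to0$ in $L^2$. By (8) and Cauchy–Schwarz, replacing $\check X_s\check X_{s+k}$ by $X_s^bX_{s+k}^b$ changes the weighted average by $o(1)$ in $L^1$. Lemma 8 now proves (9).

Apply (9) with $a_s=\tau_{s,s+k}^y$, and then apply its analogue for $Y$ with $a_s=1$. This gives
$$
\frac1N\sum_{s\in A(k)}\tau_{s,s+k}^x\tau_{s,s+k}^y\xrightarrow{p}r_k^xr_k^y.
$$
By (7), the left side is nonnegative and has expectation at most $\rho_{xx,k}\rho_{yy,k}$. Assumption 3(a) therefore allows summation over $k$:
$$
\frac1N\operatorname{tr}(\tau^x\tau^y)\xrightarrow{p}\sigma_b^2,\qquad\frac1NE\operatorname{tr}(\tau^x\tau^y)\le\sigma^2.\tag{10}
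$$

*Step 3: the quadratic variation.* Conditionally on $\mathcal X$, apply Lemma 4 to $\check Y$ with $B=\tau^x$. By (7) and (10),
$$
E\Big\{\frac{\check Y^\top\tau^x\check Y-\operatorname{tr}(\tau^x\tau^y)}N\Big\}^2\le\frac{4L^2\chi_x\chi_y\sigma^2}N=\frac{4\sigma^2}{L^2}\to0.
$$
Hence $N^{-1}\check Y^\top\tau^x\check Y\to\sigma_b^2$ in probability.

*Step 4: conclusion.* Include $\mathcal Y$ in the filtration of the $X$-martingale at time $0$. Then $M(u)=S(\check X(u),\check Y)$ is a continuous martingale with $[M](\infty)=N^{-1}\check Y^\top\tau^x\check Y$. Let $T$ be the first time at which $[M]$ reaches $\sigma_b^2+1$. By Step 3, $P(T<\infty)\to0$. For real $t$, the stopped exponential martingale is bounded, so
$$
E\Big[\exp\Big\{itM(T)+\tfrac12t^2[M](T)\Big\}\,\Big|\,\mathcal Y\Big]=1.
$$
Step 3 and bounded convergence give $E[e^{itM(\infty)}\mid\mathcal Y]\to e^{-t^2\sigma_b^2/2}$ in $L^1$. With Step 1, (4) and (6), this yields
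$$
E[e^{it\sqrt N\hat\rho}\mid Y]\to e^{-t^2\sigma^2/2}\quad\text{in }L^1.
$$
This proves (3) and the conditional statement given $Y$. The statement given $X$ is symmetric. ∎

#### A.2.3 Proof of Theorem 2

By Lemma 6, the reduction of Section A.2.1 applies. Fix a large $b$, write $X,Y$ for $X^b,Y^b$, and put $S=S(X,Y)$. Under (P1), both fields now have finitely many poles. Indeed, a bounded field is unchanged by clipping at a high level, and a clipped field with summable covariances has a bounded spectral density.

*Step 1: a filter.* Under (P1), let $\Omega$ be a finite symmetric set containing all the poles. Let $\varphi$ be a smooth even function of compact support on $\mathbb R^d$ that equals $1$ near $0$. For large $R$, let $(e_k)$ be the Fourier coefficients of
$$
\sum_{\theta\in\Omega}\varphi(R(\omega-\theta)),
$$
regarded as a function on the torus. They are real and even, and $|e_k|\le CR^{-d}(1+\|k\|/R)^{-d-1}$. Thus $\|e\|_1\le C$ and $\|e\|_\infty\to0$ as $R\to\infty$. Approximating $r^x$ and $r^y$ by finitely supported sequences, and using $p,q>1$, gives
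$$
\varepsilon_R:=\big\||e|*|r^x|\big\|_p+\big\||e|*|r^y|\big\|_q\to0.
$$
Put $Qx=x-e*x$. The fields $QX$ and $QY$ have spectral densities bounded by a constant $C_R$. Under (P2), take $e=0$, so that $Q$ is the identity and $\varepsilon_R=0$.

Let $T(x,y)=S(Qx,Qy)$ and $T=T(X,Y)$. We have $S-T=S(e*X,Y)+S(QX,e*Y)$. Independence and Hölder's inequality give
$$
E(S-T)^2\le C\varepsilon_R,\tag{11}
$$
with $C$ independent of $n$ and $R$.

*Step 2: coupling both fields.* Fix a real $t$ and let $\phi(z)=e^{itz}$. Let $\Pi_s$ be the product of the measures of Lemma 5 for $X$ and $Y$. Write $\Delta^x=x^+-x^-$, $\Delta^y=y^+-y^-$ and $T^{\pm\pm}=T(x^\pm,y^\pm)$. Applying (2) to each field gives
$$
E[S\phi(T)]=\frac1{\sqrt N}\sum_{s\in U_n}\int\big\{\phi(T^{++})-\phi(T^{+-})-\phi(T^{-+})+\phi(T^{--})\big\}\,d\Pi_s.\tag{12}
$$
Define
$$
D_x=T(\Delta^x,y^-),\qquad D_y=T(x^-,\Delta^y),\qquad H=\sum_{u\in U_n}(Q\Delta^x)_u(Q\Delta^y)_u.
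$$
Then $T^{+-}=T^{--}+D_x$, $T^{-+}=T^{--}+D_y$ and $T^{++}=T^{--}+D_x+D_y+N^{-1/2}H$. Up to an error of at most $t^2|D_xD_y|$, the integrand in (12) equals
$$
N^{-1/2}H\int_0^1\phi'\big(T^{--}+D_x+D_y+vN^{-1/2}H\big)\,dv.\tag{13}
$$

We claim that, uniformly in $s$,
$$
\int(|D_x|+|D_y|)\,d\Pi_s=o(1),\qquad\int|D_xD_y|\,d\Pi_s=o(N^{-1/2}).\tag{14}
$$
Under (P1), integrate first over $y^-$, whose marginal is at most $b$ times the law of $Y$. The spectral bound for $QY$ gives
$$
\int D_x^2\,d\Pi_s\le\frac{bC_R}N\int\sum_{u\in U_n}(Q\Delta^x)_u^2\,d\pi_s\le C_R'\frac{\chi_x^*}N.
$$
The second inequality uses the boundedness of $Q\Delta^x$ and the second identity in (2). The bound for $D_y$ is symmetric, and (14) follows from Cauchy–Schwarz and Lemma 6.

Under (P2), use $|D_x|\le bN^{-1/2}\sum_{u\in U_n}|\Delta_u^x|$ and the analogous bound for $D_y$. These give $\int|D_x|\,d\Pi_s\le C\chi_x^*/\sqrt N$ and $\int|D_xD_y|\,d\Pi_s\le b^2\chi_x^*\chi_y^*/N$, which imply (14).

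By (14), the errors in (13) contribute $o(1)$ to (12).

*Step 3: identifying the main term.* Let $H_m$ be the sum of $\Delta_u^x\Delta_u^y$ over $u\in U_n$ with $\|u-s\|_\infty\le m$. By (2) and Hölder's inequality,
$$
\int|H-H_m|\,d\Pi_s\le C\varepsilon_R+\delta_m,\qquad\delta_m=\sum_{\|k\|_\infty>m}|r_k^xr_k^y|,
$$
and $\int|H|\,d\Pi_s\le C$. Together with (14), the latter bound shows that each $T^{\pm\pm}$, and the argument of $\phi'$ in (13), differs from $T^{--}$ by $o(1)$ in $L^1(\Pi_s)$. Since $H_m$ is bounded for fixed $m$,
$$
E[S\phi(T)]=\frac1N\sum_{s\in U_n}\int H_m\phi'(T^{--})\,d\Pi_s+O(\varepsilon_R+\delta_m)+o(1).
$$

Apply (2) to each field again, now with the function $x_uy_u\phi'(T(x,y))$. The same $L^1$ estimates give, uniformly in $s$ and $u$,
$$
E[X_sY_sX_uY_u\phi'(T)]=\int\Delta_u^x\Delta_u^y\,\phi'(T^{--})\,d\Pi_s+o(1).
$$
Two applications of Lemma 8 show that $N^{-1}\sum_{s\in A(k)}X_sX_{s+k}Y_sY_{s+k}\to r_k^xr_k^y$ in $L^2$. Therefore
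$$
E[S\phi(T)]=\sigma_b^2E\phi'(T)+O(\varepsilon_R+\delta_m)+o(1).
$$

*Step 4: conclusion.* Use (11) to replace $T$ by $S$, at a cost of $O(\varepsilon_R^{1/2})$. Let $n\to\infty$, and then $m,R\to\infty$. The characteristic function $\psi_n$ of $S$ then satisfies
$$
\psi_n'(t)+\sigma_b^2t\,\psi_n(t)\to0
$$
for every $t$. The left side is bounded on compact sets, because $ES^2$ is bounded. Multiplying by $e^{\sigma_b^2t^2/2}$ and integrating gives $\psi_n(t)\to e^{-\sigma_b^2t^2/2}$. ∎

#### A.2.4 Proof of Proposition 1

The squares of these Gaussian fields have vanishing covariances, so both sample variances tend to $1$. We may therefore replace $\sqrt N\hat\rho$ by $S(X-\bar X\mathbf 1,Y-\bar Y\mathbf 1)$.

Let $\Sigma_X,\Sigma_Y$ be the covariance matrices on $U_n$, and put $P=N^{-1}\mathbf 1\mathbf 1^\top$. Define
$$
K=N^{-1/2}\Sigma_X^{1/2}(I-P)\Sigma_Y^{1/2},\qquad K_1=N^{-1/2}\Sigma_X^{1/2}P\Sigma_Y^{1/2}.
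$$
The statistic has characteristic function $\prod_i(1+t^2\kappa_i^2)^{-1/2}$, where the $\kappa_i$ are the singular values of $K$. The matrix $K_1$ has rank one, and
$$
\|K_1\|_F^2=\frac{\chi_x\chi_y}N,\qquad\|K+K_1\|_F^2=\sum_k\frac{|A(k)|}N\rho_{xx,k}\rho_{yy,k}\to\sigma^2.\tag{15}
$$

In part 1, sufficiency is Theorem 1. Conversely, (3) implies $\sum_i\log(1+t^2\kappa_i^2)\to\sigma^2t^2$ for all $t$. Comparing $t^2=1$ with $t^2=2$ gives
$$
\sum_i\log\Big(1+\frac{\kappa_i^4}{1+2\kappa_i^2}\Big)\to0.
$$
Thus $\|K\|_{\mathrm{op}}\to0$, and hence $\|K\|_F^2\to\sigma^2$. Since $K_1$ has rank one, $|\operatorname{tr}(K^\top K_1)|\le\|K\|_{\mathrm{op}}\|K_1\|_F$. Expanding the square in (15) now gives $\|K_1\|_F\to0$.

In part 2, (15) gives $\|K\|_F\to\infty$. The characteristic function is at most $(1+t^2\|K\|_F^2)^{-1/2}$, so it tends to $0$ at every $t\ne0$. The probability of each bounded interval therefore tends to $0$. ∎

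### A.3 Proofs for Section 4

**Proof of Corollary 1.** If $\alpha+\beta>d$, choose $1/p\in(0,1)$ with $1-\beta/d<1/p<\alpha/d$. Then Assumption 3\* holds, and Theorem 1 or Theorem 2 applies.

If $\alpha+\beta\le d$, increase the exponents so that $\alpha+\beta=d$. Take Gaussian fields with covariances $(1+\|k\|_2^2)^{-\alpha/2}$ and $(1+\|k\|_2^2)^{-\beta/2}$. These are positive definite, being mixtures of Gaussian kernels. Then $\sigma^2=\infty$, while $\chi_x\le CN^{1-\alpha/d}$ and $\chi_y\le CN^{1-\beta/d}$. Proposition 1(2) applies. ∎

**Proof of Proposition 2.** Let $\xi^a$ denote an i.i.d. Bernoulli sequence with mean $a$. The basic step uses the tribes function of Ben-Or and Linial (1985). Given $a\in(0,1)$ and $m\ge1$, define $c$ by $1-(1-c^2)^m=a$, so that $c=O(m^{-1/2})$. Put
$$
\eta_t=\max_{1\le i\le m}\xi_{t+2^{2i-1}}^c\,\xi_{t+2^{2i}}^c.
$$
This sequence is stationary and monotone, with mean $a$.

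The nonzero differences of powers of $2$ are distinct. Hence, for $k\ne0$, the variables $\eta_0$ and $\eta_k$ share at most one input, and they share one for at most $4m^2$ values of $k$. Switching one input changes the conditional mean of $\eta_t$ by at most $c$. A shared input therefore produces a covariance of at most $c^3$, and
$$
\sum_{k\ne0}\operatorname{Cov}(\eta_0,\eta_k)^2\le4m^2c^6=O(1/m).
$$
By Lemma 1, the finite-dimensional laws of $\eta$ converge to those of $\xi^a$ as $m\to\infty$.

Let $\Psi$ be a fixed nondecreasing sliding block map between binary sequences, with window $[-l,l]$. The finite-dimensional laws of $\Psi(\eta)$ converge to those of $\Psi(\xi^a)$. Their covariance sequences also converge in $\ell^2$. Indeed, for $|k|>2l$, the covariance of $\Psi(\xi^a)$ vanishes, while Lemma 1 bounds that of $\Psi(\eta)$ by $\sum_{|i|,|j|\le l}\operatorname{Cov}(\eta_i,\eta_{k+j})$.

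We now construct $X^{(j)}=\Psi_j(\xi^{a_j})$ inductively, starting from $X^{(0)}=\xi^{1/2}$. Let $l_j$ be the window radius of $\Psi_j$, and choose increasing integers $n_j\ge\max(j+1,2l_j)$. Writing $h$ for binary entropy, we have
$$
H(X_1^{(j)},\dots,X_{n_j}^{(j)})\le2n_jh(a_j).
$$
Put $X^{(j+1)}=\Psi_j(\eta)$, where $\eta$ is built with $a=a_j$, and put $a_{j+1}=c$. Choose $m$ so large that $a_{j+1}\le a_j/2$ and each of the following is at most $2^{-j-4}$:

- the $\ell^2$ distance between the covariance sequences of $X^{(j)}$ and $X^{(j+1)}$;
- the total variation distance between their laws on $n_j$ consecutive sites;
- the difference of their entropies on $n_i$ consecutive sites, for every $i\le j$.

The laws converge to that of a stationary binary sequence $X$, which is monotone by Lemma 2. Its covariances are square summable and its variance is at least $1/8$. Finally,
$$
H(X_1,\dots,X_{n_j})/n_j\le2h(a_j)+1/n_j\to0,
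$$
so $X$ has zero entropy. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 3.** By Herglotz's theorem, $w_n$ is the Fourier transform of a symmetric probability measure $\nu_n$. In particular $|w_n|\le1$. Let $I_x(\omega)=N^{-1}|\sum_{s\in U_n}x_se^{-i\omega\cdot s}|^2$, and put
$$
\mathcal Q(x,y)=\sum_kw_n(k)\gamma_k(x)\gamma_k(y)=\int(I_x*\nu_n)\,I_y\,d\omega.
$$
The integral representation shows that $\mathcal Q^{1/2}$ is a seminorm in each argument. The estimator $\hat\sigma^2$ equals $\mathcal Q(X-\bar X\mathbf 1,Y-\bar Y\mathbf 1)$ divided by the two sample variances, which tend to $1$.

Since $\gamma_k(\mathbf 1)=|A(k)|/N$, each of $\mathcal Q(\bar X\mathbf 1,Y)$, $\mathcal Q(X,\bar Y\mathbf 1)$ and $\mathcal Q(\bar X\mathbf 1,\bar Y\mathbf 1)$ has expectation at most $\chi_x\chi_y/N\to0$. Lemma 7 bounds $E\mathcal Q$ when one argument is a clipping remainder. By the triangle inequality and (4), it suffices to prove that $\mathcal Q(X^b,Y^b)\to\sigma_b^2$ in probability for fixed $b$.

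*Part 1.* We use the notation of Section A.2.2. By (8) and Lemma 7, we may replace $X^b,Y^b$ by $\check X,\check Y$.

For an even function $f\ge0$ on the torus, let $\mathcal T(f)$ be the matrix with entries $\int f(\omega)e^{i\omega\cdot(t-s)}d\omega$ for $s,t\in U_n$. Then $0\preceq\mathcal T(f)\preceq\|f\|_\infty I$. With $J=I_{\check X}*\nu_n$,
$$
\mathcal Q(\check X,\check Y)=N^{-1}\check Y^\top\mathcal T(J)\check Y,\qquad E\mathcal Q(\check X,\check Y)\le\sigma^2.
$$

The periodogram $I_{\check X}(\omega)$ is the squared modulus of the terminal value of a complex martingale. By (7), the brackets of its real and imaginary parts sum to at most $L\chi_x$. The BDG inequality gives $EI_{\check X}^2\le CL\chi_xEI_{\check X}$, and Jensen's inequality then gives $EJ^2\le CL\chi_xEJ$ at every frequency.

Split $J=\min(J,h)+(J-h)_+$ at $h=L^2\chi_x$. Then $E(J-h)_+\le EJ^2/h\le CL^{-1}EJ$. For $B_2=\mathcal T((J-h)_+)$, positivity and independence give
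$$
\frac1NE\big|\check Y^\top B_2\check Y-\operatorname{tr}(B_2\tau^y)\big|\le\frac2N\operatorname{tr}(EB_2\,E\tau^y)\le\frac{2C\sigma^2}L.
$$
For $B_1=\mathcal T(\min(J,h))$, Lemma 4 applied conditionally on $\mathcal X$ gives
$$
\frac1{N^2}E\big\{\check Y^\top B_1\check Y-\operatorname{tr}(B_1\tau^y)\big\}^2\le\frac{4L^3\chi_x\chi_y\sigma^2}N=\frac{4\sigma^2}L.
$$

Put $\bar\tau_k^y=N^{-1}\sum_{s\in A(k)}\tau_{s,s+k}^y$, and define $\bar\tau_k^x$ likewise. We have shown that
$$
\mathcal Q(\check X,\check Y)=\frac1N\operatorname{tr}(\mathcal T(J)\tau^y)+o_p(1)=\frac1N\check X^\top D\check X+o_p(1),
$$
where $D_{st}=w_n(t-s)\bar\tau_{t-s}^y$.

The Fourier series of $\bar\tau^y$ at $\omega$ is the quadratic form of $\tau^y$ at the unit vector $(N^{-1/2}e^{i\omega\cdot s})_s$. It lies in $[0,L\chi_y]$ by (7), and so does its convolution with $\nu_n$. Thus $0\preceq D\preceq L\chi_yI$. Since $N^{-1}E\operatorname{tr}(D\tau^x)\le\sigma^2$, Lemma 4 applied conditionally on $\mathcal Y$ gives
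$$
\mathcal Q(\check X,\check Y)=\frac1N\operatorname{tr}(D\tau^x)+o_p(1)=\sum_kw_n(k)\,\bar\tau_k^x\bar\tau_k^y+o_p(1).
$$
By (9), the $k$th term converges in probability to $r_k^xr_k^y$. By (7), its expected absolute value is at most $\rho_{xx,k}\rho_{yy,k}$. The sum therefore converges to $\sigma_b^2$.

*Part 2.* Write $\gamma_k(X^b)=N^{-1}|A(k)|r_k^x+\epsilon_k^x$, and similarly for $Y$. By Lemmas 6 and 8, uniformly in $k$,
$$
E|\epsilon_k^x|=o(N^{-1/(2p)}),\qquad E|\epsilon_k^y|=o(N^{-1/(2q)}).
$$
Over the $O(N^{1/2})$ lags in the support of $w_n$, Hölder's inequality gives $\sum|r_k^y|=O(N^{1/(2p)})$ and $\sum|r_k^x|=O(N^{1/(2q)})$. Both cross terms in $\mathcal Q(X^b,Y^b)$ thus tend to $0$ in $L^1$. By independence,
$$
\sum_k|w_n(k)|\,E|\epsilon_k^x\epsilon_k^y|=O(N^{1/2})\,o(N^{-1/2})\to0.
$$
The remaining term, $\sum_kw_n(k)N^{-2}|A(k)|^2r_k^xr_k^y$, tends to $\sigma_b^2$ by dominated convergence. ∎
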